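# Revising Online Decisions Solves Linear Programs up to the Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online algorithms that read each column of an offline linear program (LP) at most $K$ times. For $m$ constraints and $n\ge m$ variables, Gao, Ge, Sun and Ye obtained optimality gap and constraint violation $\widetilde O(\sqrt{mn/K})$. Under weaker assumptions, we obtain zero violation and gap
$$\widetilde O\Big(\frac{\sqrt m}{K}\Big(\frac nm\Big)^{2^{-K}}\Big)$$
in $O(K(\operatorname{nnz}(\mathbf A)+n+\operatorname{poly}(m)))$ time. In particular, $O(\log\log n)$ passes produce a feasible binary solution with gap $\widetilde O(\sqrt m)$. This matches the worst-case integrality gap up to logarithmic factors.

## 1 Introduction

When an LP has very many columns, reading them is a major cost of solving it. Online LP algorithms suit this situation because they decide each variable from its own column and a vector of prices. Gao, Ge, Sun and Ye [7] turned them into offline solvers by copying every column $K$ times and averaging the decisions. The error falls by a factor of $\sqrt K$ but remains proportional to $\sqrt n$. This raises a question:

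*Can a few more passes change the exponent of $n$?*

We show that every pass halves the exponent, provided that it revises the previous decisions.

**Online Algorithms for Offline LPs.** Li, Sun and Ye [18] proved error $\widetilde O(m\sqrt n)$ for one randomly ordered pass of the dual subgradient method. The main theorem of [7, Theorem 3] gives
$$\mathbb E\rho=O\Big(\tfrac{m\log n}{K}+\sqrt{\tfrac nK}\log n+\sqrt{\tfrac{mn}K}\Big),\qquad \mathbb Ev=O\Big(\tfrac mK+\sqrt{\tfrac{mn}K}\Big)$$
for $K=O(n)$, where $\rho$ is the gap and $v$ is the violation. Exponential weights [1, 13] make the dependence on $m$ logarithmic, but keep the factor $\sqrt n$.

**First-order Methods with Variance Reduction.** Primal-dual coordinate methods [3, 23, 24] converge at rate $1/K$. With column norms $O(\sqrt m)$ and primal radius $\sqrt n$, their bounds have order $\sqrt{mn}/K$. The box-simplex method of [21] gives $\widetilde O(n/K)$. These bounds all require polynomially many passes to remove the power of $n$.

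**Contributions.**

- We give a pass that turns a binary solution of error $\Delta$ into one of error $\widetilde O((\sqrt m\,\Delta)^{1/2})$. Two passes give gap $\widetilde O((mn)^{1/4})$, and $O(\log\log n)$ passes give $\widetilde O(\sqrt m)$. The bound of [7] reaches the latter value at $K\approx n$.
- Together with duplication, this gives the bound in the abstract for every $K$, with exact feasibility and without a general position assumption.
- For $K\ge\log_2\log_2(2n)$, the bound is optimal up to logarithms among methods whose outputs lie on a prescribed grid $\frac1N\mathbb Z^n$ with $N\le K$. This class contains our method and the explicit method of [7].

*Table 1. Bounds after $K$ reads per column, omitting logarithms. The second and third rows translate the cited results to our setting.*

| Work | Method | Gap $\rho$ | Violation $v$ |
|---|---|---|---|
| [7] | Subgradient or proximal, duplicated | $\sqrt{mn/K}$ | $\sqrt{mn/K}$ |
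| [1, 13] | Exponential weights, duplicated | $\sqrt{n/K}$ | $0$ |
| [3, 23, 24] | Primal-dual coordinate | $\sqrt{mn}/K$ | $\sqrt{mn}/K$ |
| Theorem 2 | Revision | $\frac{\sqrt m}{K}(n/m)^{2^{-K}}$ | $0$ |

**Other Related Work.** Doubly exponential progress is known for selection in random-order streams [12] and for the initial phase of variance reduction on smooth finite sums [22]. These are the closest precedents for our dependence on $K$. Our dual is nonsmooth and multidimensional, and we must also recover a feasible primal solution. Using an old solution as a control variate follows the idea of [16]. Online LP methods can also beat $\sqrt n$ under regularity assumptions on the data [8], which we do not make.

High-accuracy methods occupy a different range of costs. Cutting planes with primal recovery need $\widetilde O(m)$ passes [9]. Interior point methods take $\widetilde O(\sqrt m(\operatorname{nnz}(\mathbf A)+m^2))$ time [17] or $\widetilde O(mn+m^{2.5})$ time [4]. When these costs are affordable, they give more accurate fractional solutions than ours.

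**Outline of the Paper.** Section 2 fixes the model. Section 3 states the algorithms and their guarantees. Section 4 treats integer programs and the lower bound. The appendix contains all proofs.

## 2 Problem Setup and Assumptions

**Notations.** We write $[z]_+=\max\{z,0\}$ and
$$\Lambda=\log_2(2n),\qquad \kappa=\sqrt m\,\Lambda^3.$$
The letter $C$ denotes absolute constants that may change between occurrences. For $\mathbf Q\succeq0$, put $\|\mathbf g\|_{\mathbf Q}=\langle\mathbf g,\mathbf Q\mathbf g\rangle^{1/2}$. Running times count real arithmetic operations, including elementary functions and random draws.

### 2.1 The Linear Program and Assumptions

For $n\ge m\ge1$, consider
$$\mathrm{OPT}=\max\{\langle\mathbf c,\mathbf x\rangle:\ \mathbf A\mathbf x\le\mathbf b,\ \mathbf x\in[0,1]^n\},\qquad \mathbf A\in\mathbb R^{m\times n}.$$
The algorithm knows $n$, $\mathbf b$ and positive numbers $d,\bar a,\bar c$ satisfying:

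- **A1:** $b_i\ge nd$ for every $i$.
- **A2:** $\|\mathbf a_j\|_\infty\le\bar a$ and $|c_j|\le\bar c$ for every column $j$.

Multiplying row $i$ by $nd/b_i\le1$ preserves A2 and the feasible set. In the algorithms we therefore take $\mathbf b=nd\,\mathbf 1$.

### 2.2 Duality

As in [2], we reserve some capacity $\tau\in[0,nd/2]$. Set
$$R=4\bar c/d,\qquad B=\bar c+R(\bar a+d)=\bar c\,(5+4\bar a/d).$$
Let $Y$ be the probability simplex on $\{0,\dots,m\}$. A point $\mathbf u\in Y$ represents the prices $R(u_1,\dots,u_m)$. Define the following vectors in $\mathbb R^{m+1}$:
$$\mathbf w_j=\frac{c_j\mathbf 1-R\,(0,\mathbf a_j)}B,\qquad \mathbf q=\frac{R(nd-\tau)}B(0,1,\dots,1),\qquad \mathbf L(\mathbf x)=\mathbf q+\sum_jx_j\mathbf w_j.$$
Both $\mathbf w_j$ and $\mathbf q/n+x_j\mathbf w_j$ have entries in $[-1,1]$. The penalized primal function and the dual function are
$$P(\mathbf x)=\min_aL_a(\mathbf x),\qquad F(\mathbf u)=\langle\mathbf q,\mathbf u\rangle+\sum_j[\langle\mathbf w_j,\mathbf u\rangle]_+.$$
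Weak duality gives $P(\mathbf x)\le F^*:=\min_YF$.

### 2.3 Online Passes

All our passes have the following form. They differ only in the pricing rule.

> **Algorithm 1: One pass**
>
> **Input:** $\mathbf x\in\{0,1\}^n$ and $\mathbf L(\mathbf x)$.
>
> Draw a fresh uniformly random ordering $j_1,\dots,j_n$. At step $t$:
> 1. Obtain $\mathbf y_t\in Y$ from the pricing rule, before looking at $j_t$.
> 2. Overwrite $x_{j_t}$ with $\mathbb I\{\langle\mathbf w_{j_t},\mathbf y_t\rangle>0\}$ and update $\mathbf L(\mathbf x)$.

### 2.4 Performance Measure

The measures of [7] are
$$\rho(\mathbf x)=\mathrm{OPT}-\langle\mathbf c,\mathbf x\rangle,\qquad v(\mathbf x)=\|[\mathbf A\mathbf x-\mathbf b]_+\|_2.$$
We control both through the *defect* $\Delta(\mathbf x)=F^*-P(\mathbf x)\ge0$.

**Lemma 1.** *Let $0<E\le n\bar c/B$ and $\tau=2BE/R$. If $\mathbf x\in[0,1]^n$ has $\Delta(\mathbf x)\le E$, then $v(\mathbf x)=0$ and $\rho(\mathbf x)\le2BE$.*

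## 3 Online Revision for Offline LPs

### 3.1 The First Pass

The first pass starts from $\mathbf x=\mathbf 0$ and uses exponential weights, following [1, 13]:
$$\mathbf g_t=\mathbf q/n+x_{j_t}\mathbf w_{j_t},\qquad y_{t,a}\propto\exp\Big(-\sqrt{\Lambda/n}\sum_{t'<t}g_{t',a}\Big).$$

**Lemma 2.** *This pass takes $O(\operatorname{nnz}(\mathbf A)+n)$ time. With probability at least $1-Cn^{-5}$, its output has defect at most $C\Lambda^2\sqrt n$.*

### 3.2 Online Update with Relative Regret

Later passes need a pricing rule that benefits from a good existing solution. Let $Y'$ be the face of $Y$ with vertex set $\mathcal A$. Fix maps $\mathbf g_t:Y'\to[-1,1]^{\mathcal A}$ for $t\le s\le n$. In round $t$, a learner chooses $\mathbf y_t\in Y'$ and observes $\mathbf g_t(\mathbf y_t)$. Its regret against $\mathbf u$ in that round is
$$z_t(\mathbf u)=\langle\mathbf g_t(\mathbf y_t),\mathbf y_t-\mathbf u\rangle.$$
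For $\eta\in(0,1]$, set
$$\theta=10^{-3},\qquad \sigma=m^{-1/2},\qquad \beta=\frac{\theta\eta}{2\sigma},\qquad \nu=\frac{\sigma n^{-1/4}}{\sqrt{m+1}}.$$

> **Algorithm 2: Pricing with relative regret**
>
> Start with $\Phi\equiv0$ on $Y'$. While rounds remain, run the following *epoch*.
>
> 1. Let $\pi(\mathbf u)\propto\exp(\Phi(\mathbf u)-m\sum_au_a\ln u_a)$ on $Y'$, with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$. By sampling, compute $\hat{\mathbf y}$ and $\mathbf Q$ such that
> $$\boldsymbol\Sigma/4\preceq\mathbf Q\preceq\boldsymbol\Sigma,\qquad |\langle\mathbf g,\hat{\mathbf y}-\boldsymbol\mu\rangle|\le\theta\|\mathbf g\|_{\mathbf Q}\quad\text{for all }\mathbf g.\tag{1}$$
> Set $\mathbf S=\mathbf 0$ and $W=0$.
> 2. While rounds remain and $\max\{\beta\|\mathbf S\|_{\mathbf Q},W\}<\theta$, run a *batch*:
>    - Set $\mathbf y=\hat{\mathbf y}-100\beta\mathbf Q\mathbf S$.
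>    - Draw $\mathbf p_i=\mathbf Q^{1/2}\boldsymbol\xi_i$ for $i\le24$, with $\boldsymbol\xi_i$ independent and uniform on $[-1,1]^{\mathcal A}$.
>    - Play $\mathbf y$ until the sum $\mathbf G$ of the vectors observed in this batch satisfies $\max_i|\langle\mathbf G,\mathbf p_i\rangle|\ge\nu$, or no rounds remain.
>    - Put $Z(\mathbf u)=\langle\mathbf G,\mathbf y-\mathbf u\rangle$. Add $\mathbf G$ to $\mathbf S$, add $\beta\eta\|\mathbf G\|_{\mathbf Q}$ to $W$, and add $\beta(Z-\eta|Z|)$ to $\Phi$.

An epoch is *complete* if it reaches the threshold $\theta$. If $Y'$ is a point, the learner simply plays it. A computed $\mathbf y$ can leave $Y'$ only if (1) fails, and in that case we replace it by a vertex.

**Lemma 3.** *Let $M$ be the number of complete epochs. With probability at least $1-2n^{-5}$, for all $\mathbf u\in Y'$,*
$$\sum_tz_t(\mathbf u)\le\eta\sum_t|z_t(\mathbf u)|+\frac{5m\Lambda-\theta^2M}{\beta}.\tag{2}$$
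*Each round requires one update of $\mathbf G$ and $24$ inner products. On the same event, all other work takes $(M+1)^2n^{1/4}\eta^{-2}\operatorname{poly}(m,\Lambda)$ time.*

*Remark 1.* The additive term in (2) is $O(\sqrt m\,\Lambda/\eta)$. The entropy term bounds the standard deviation under $\pi$ of every observed linear function by $m^{-1/2}$, which permits a learning rate of order $\eta\sqrt m$. The negative term involving $M$ will bound the running time.

*Remark 2.* Algorithm 2 builds on continuous exponential weights [14] and curved surrogate losses [6]. Strongly convex regularization of a Gibbs distribution produces a similar square root of the dimension in private optimization [11]. The special case $z_t(\mathbf u)\ge0$ is a version of the low-regret cutting-plane problem of [10].

### 3.3 Improvement by Revision

A *revision pass* with parameter $\eta$ starts from a binary vector $\mathbf x^{\rm old}$ and runs Algorithm 1 in stages. At the start of stage $i$, let $r_i$ columns remain, let $\mathbf L_i$ be the current value of $\mathbf L(\mathbf x)$, and put
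$$\lambda_i=\min_aL_{i,a},\qquad \mathcal A_i=\{a:L_{i,a}\le\lambda_i+2r_i\}.$$
If $r_i=1$, the pass ends and leaves the last variable unchanged. Otherwise, the next $\lfloor r_i/2\rfloor$ columns are priced by a new run of Algorithm 2 on the face $Y_i$ with vertex set $\mathcal A_i$. For the column $j$ read in round $t$, the learner receives the restriction to $\mathcal A_i$ of
$$\mathbf g_t(\mathbf y)=\frac13\left(\frac{\mathbf L_i-\lambda_i\mathbf 1}{r_i}+\big(\mathbb I\{\langle\mathbf w_j,\mathbf y\rangle>0\}-x_j^{\rm old}\big)\mathbf w_j\right).\tag{3}$$

**Lemma 4.** *Suppose $\Delta(\mathbf x^{\rm old})\le\Delta$, where $\Delta\ge49\Lambda^2\kappa$, and take $\eta=\sqrt{\kappa/\Delta}$. With probability at least $1-C\Lambda n^{-5}$, the revision pass returns $\mathbf x^{\rm new}$ with*
$$\Delta(\mathbf x^{\rm new})\le C\Lambda\sqrt{\kappa\Delta}$$
*in time $O(\operatorname{nnz}(\mathbf A)+n)+n^{1/4}\Delta\operatorname{poly}(m,\Lambda)$.*

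*Remark 3.* The first term in (3) records the exact effect of all current decisions. Sampling noise enters only through decisions that change. Restarting after each half of the remaining columns lets later stages correct the errors of earlier ones.

For a sufficiently large absolute constant $C_0$, define
$$\Gamma=C_0\Lambda^2\kappa,\qquad \Delta_k=\Gamma\,(n/m)^{2^{-k}}.$$

> **Algorithm 3: Repeated revision**
>
> 1. Replace $K$ by $\min\{K,1+\lfloor\log_2\Lambda\rfloor\}$. If $\Delta_K>n\bar c/B$, return $\mathbf 0$.
> 2. Set $\tau=2B\Delta_K/R$ and run the first pass.
> 3. For $k=2,\dots,K$, run a revision pass with $\eta=\sqrt{\kappa/\Delta_{k-1}}$.
> 4. Return $\mathbf x$ if it is feasible, which can be checked from $\mathbf L(\mathbf x)$. Otherwise return $\mathbf 0$.
>
> If the time bound of Theorem 1 is exceeded, stop and return $\mathbf 0$.

**Theorem 1.** *Under A1 and A2, Algorithm 3 makes at most $K$ passes. It uses $O(K(\operatorname{nnz}(\mathbf A)+n+m^C))$ time and $O(n+m^C)$ words of working memory. Its output is binary and feasible, and satisfies*
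$$\rho(\hat{\mathbf x})\le CB\sqrt m\,\Big(\frac nm\Big)^{2^{-K}}\log^5(2n)$$
*both in expectation and with probability at least $1-n^{-3}$.*

### 3.4 Combination with Variable Duplication

Once the factor $(n/m)^{2^{-K}}$ is bounded, we spend further reads on the duplication scheme of [7]. The error of Theorem 1 then grows only polylogarithmically with the number of columns. Averaging $N$ copies therefore gains almost a factor of $N$.

**Theorem 2.** *Under A1 and A2, for every $K\ge1$ there is an algorithm that reads each column at most $K$ times and takes $O(K(\operatorname{nnz}(\mathbf A)+n+m^C))$ time. Its output always has $v(\hat{\mathbf x})=0$, and*
$$\rho(\hat{\mathbf x})\le CB\,\frac{\sqrt m}{K}\Big(\frac nm\Big)^{2^{-K}}\log^6(2nK)$$
*both in expectation and with probability at least $1-n^{-3}$. The entries of $\hat{\mathbf x}$ are multiples of $1/N$, where $N\le K$ depends only on $n$ and $K$.*

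*Remark 4.* The improvement over Table 1 starts at $K=2$. At $K=1$ the bound is known up to logarithms. The term $m^C$ is an overhead that the explicit method of [7] does not have. It is absorbed when $n$ is at least a sufficiently large fixed power of $m$.

## 4 Application: Integer Programming

Theorem 1 compares a binary solution with the LP optimum, so it also applies to the binary program with the same data. It gives additive error $\widetilde O(\sqrt m)$ in $O(\log\log n)$ passes. The classical Hadamard example from discrepancy theory (see [25]) shows that no binary solution can in general be much closer to the LP optimum.

**Theorem 3.** *For all $n\ge m\ge2$ and $N\ge1$, there is an LP satisfying A1 and A2 with $\bar a=\bar c=1$ and $d=1/4$ such that every $\mathbf x\in[0,1]^n\cap\frac1N\mathbb Z^n$ satisfies*
$$\rho(\mathbf x)+v(\mathbf x)\ge\frac{\sqrt m}{4N}.$$

*Remark 5.* For $K\ge\log_2\log_2(2n)$ we have $(n/m)^{2^{-K}}\le2$. In this range, Theorems 1 and 2 are optimal up to logarithms for their output classes, even against algorithms with unlimited time.

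## 5 Conclusions

Revising online decisions replaces the rate $\sqrt{mn/K}$ by $(\sqrt m/K)(n/m)^{2^{-K}}$, up to logarithms, and removes constraint violation. The result is theoretical, and we have not optimized the logarithms or the polynomial overhead in $m$. We do not prove optimality for $1<K<\log_2\log_2(2n)$, or for unrestricted fractional outputs.

# Appendix

**Structure of the Appendix.** Section A.1 records the cited tools and proves a uniform sampling bound. Sections A.2–A.7 follow the order of the statements above.

## A Theoretical Aspects of Online Revision

### A.1 Auxiliary Results

We use four standard facts.

**(F1)** [15, Theorem 4]. For every real $\lambda$, the expectation of $e^{\lambda X}$ for a sum $X$ sampled without replacement is at most its value for sampling with replacement. In particular, Hoeffding's inequality holds without replacement.

**(F2)** [20, Section 5]. A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|X|>t)\le e^{1-t}$. The density bound gives $\mathbb E|X-a|\ge1/4$ for every $a$. The tail bound gives $\mathbb E|X|^k\le e\,k!$, and hence $\mathbb Ee^{\lambda X}\le e^{6\lambda^2}$ for $|\lambda|\le1/2$.

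**(F3)** (Brascamp–Lieb [5]). Consider a density proportional to $e^{-U-V}$ on a convex body, where $V$ is convex and $U$ has a positive definite Hessian in the interior. Then $\operatorname{Var}\langle\mathbf g,\mathbf u\rangle\le\mathbb E\langle\mathbf g,(\nabla^2U)^{-1}\mathbf g\rangle$. Applied in the affine hull of a simplex with $U=m\sum_au_a\ln u_a$, this gives
$$\operatorname{Var}\langle\mathbf g,\mathbf u\rangle\le\frac1m\,\mathbb E\sum_au_ag_a^2\le\frac{\|\mathbf g\|_\infty^2}{m}.$$

**(F4)** (Log-concave sampling and rounding [19, 20]). Let $V$ be convex on a standard simplex of dimension at most $m\le n$, with oscillation at most $\operatorname{poly}(n)$. For the density proportional to $e^{-V}$, estimates satisfying (1) can be computed with probability at least $1-n^{-6}$. This takes $\operatorname{poly}(m,\Lambda)$ arithmetic operations and evaluations of $V$.

For the next lemma, let $D_j(\mathbf u)=[\pm\langle\mathbf w_j,\mathbf u\rangle]_+$, with a fixed sign for each $j$. For a nonempty set $T$ of columns, write
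$$h_T(\mathbf u)=\frac1{|T|}\sum_{j\in T}D_j(\mathbf u).$$

**Lemma 5 (Uniform sampling).** *Fix $J\subseteq[n]$ and $\eta\in(0,1]$. Let $T$ be a uniformly random subset of $J$ of size $r\ge1$. With probability at least $1-n^{-6}$, both of the following hold on all of $Y$:*
$$h_T\ge(1-\eta)h_J-\frac{C\kappa}{\eta r},\tag{4}$$
$$h_T\ge h_J-\frac{C\Lambda^2}{\sqrt r}.\tag{5}$$

*Proof.* We use Maurey's empirical approximation and chaining. For $1\le l\le l_*=\lceil\log_2n\rceil$, let $\mathcal N_l$ consist of all averages of $k_l=2\lceil\Lambda\rceil4^l$ vertices of $Y$, with repetition allowed. Then
$$|\mathcal N_l|\le\min\{(m+1)^{k_l},(k_l+1)^m\}.$$
Given $\mathbf u$, sample $k_l$ vertices from the distribution $\mathbf u$. By Hoeffding's inequality and a union bound, some $\mathbf u^l\in\mathcal N_l$ satisfies $|\langle\mathbf w_j,\mathbf u-\mathbf u^l\rangle|\le2^{-l}$ for all $j$.

Put $D_j^0=0$ and $D_j^l=[D_j(\mathbf u^l)-2^{-l}]_+$. Then
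$$[D_j(\mathbf u)-2^{1-l}]_+\le D_j^l\le D_j(\mathbf u).$$
The increments $\delta_j^l=D_j^l-D_j^{l-1}$ therefore satisfy
$$|\delta_j^l|\le\min\{2^{2-l},D_j(\mathbf u)\}.$$
The increment vector at level $l$ is determined by at most two net points. If $K_l$ is the number of possible such vectors, then
$$\ln(2\Lambda n^6K_l)\le e_l:=C\min\{4^l\Lambda^2,m\Lambda\}.$$

Fix an increment vector $\delta$ at level $l$, and let $\lambda=2^{l-2}\eta/\Lambda$. Since $|\lambda\delta_j|\le\eta/\Lambda\le1$,
$$e^{-\lambda\delta_j}\le1-\lambda\delta_j+\lambda(\eta/\Lambda)|\delta_j|.$$
By (F1) and Markov's inequality, except with probability $e^{-e_l}$,
$$\operatorname{avg}_T\delta\ge\operatorname{avg}_J\delta-\frac\eta\Lambda\operatorname{avg}_J|\delta|-\frac{2^{2-l}\Lambda e_l}{\eta r}.$$
Hoeffding's inequality also gives, except with probability $e^{-e_l}$,
$$\operatorname{avg}_T\delta\ge\operatorname{avg}_J\delta-C2^{-l}\sqrt{e_l/r}.$$
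With probability at least $1-n^{-6}$, both inequalities hold for all levels and all increment vectors.

Sum over the $l_*\le\Lambda$ levels, using $D_j(\mathbf u)-2/n\le D_j^{l_*}\le D_j(\mathbf u)$. The estimates
$$\sum_l2^{-l}e_l\le C\sum_l\min\{2^l\Lambda^2,2^{-l}m\Lambda\}\le C\sqrt m\,\Lambda^{3/2},\qquad \sum_l2^{-l}\sqrt{e_l}\le C\Lambda^2$$
give (4) and (5), respectively. ∎

### A.2 Proof of Results in Section 2

**Proof of Lemma 1.** We have $\tau=BEd/(2\bar c)\le nd/2$. Let $b'=nd-\tau$, let $\mathrm{OPT}'$ be the optimum with right-hand side $b'\mathbf 1$, and put $V=\|[\mathbf A\mathbf x-b'\mathbf 1]_+\|_\infty$. By weak duality, $BF^*\ge\mathrm{OPT}'$. Hence
$$\langle\mathbf c,\mathbf x\rangle-RV=BP(\mathbf x)\ge\mathrm{OPT}'-BE.$$
The vector $\frac{b'}{b'+V}\mathbf x$ is feasible for the reduced capacities, and $0\le\mathrm{OPT}'\le n\bar c$. Therefore
$$\langle\mathbf c,\mathbf x\rangle\le(1+V/b')\,\mathrm{OPT}'\le\mathrm{OPT}'+RV/2.$$
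Together these give $V\le2BE/R=\tau$, so $\mathbf x$ is feasible.

Scaling an optimal solution gives $\mathrm{OPT}'\ge(1-\tau/(nd))\mathrm{OPT}\ge\mathrm{OPT}-BE/2$. Thus $\rho(\mathbf x)\le3BE/2$. ∎

### A.3 Proof of Results in Section 3.1

**Proof of Lemma 2.** With step size $\alpha$ and losses in $[-1,1]$, exponential weights has regret at most $\ln(m+1)/\alpha+\alpha n/2$. Since $\sum_t\mathbf g_t=\mathbf L(\mathbf x)$,
$$P(\mathbf x)\ge\sum_t\langle\mathbf g_t,\mathbf y_t\rangle-2\sqrt{n\Lambda}.$$

Take $D_j(\mathbf u)=[\langle\mathbf w_j,\mathbf u\rangle]_+$, and apply (5) with $J=[n]$ to every suffix of the ordering. When a set $T$ of $r$ columns remains, the conditional mean of $\langle\mathbf g_t,\mathbf y_t\rangle$ is
$$\langle\mathbf q,\mathbf y_t\rangle/n+h_T(\mathbf y_t)\ge F^*/n-C\Lambda^2/\sqrt r.$$
By Azuma's inequality, with probability at least $1-n^{-5}$ the sum falls below the sum of its conditional means by at most $C\sqrt{n\Lambda}$. Summing over $r$ proves the bound.

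Up to a multiple of $\mathbf 1$, which does not affect the normalized weights, $\mathbf g_t$ has at most $1+\operatorname{nnz}(\mathbf a_{j_t})$ nonzero entries. Maintaining unnormalized weights and their sum gives the stated time. We likewise store $\mathbf L(\mathbf x)$ as a multiple of $\mathbf 1$ plus a sparsely updated vector. ∎

### A.4 Proof of Results in Section 3.2

**Proof of Lemma 3.** The function $\Phi$ is concave and $2\beta n$-Lipschitz in $\ell_1$, so (F3) and (F4) apply in every epoch. Except with probability $n^{-5}$, all estimates satisfy (1).

Within an epoch, abbreviate $\|\cdot\|_{\mathbf Q}$ to $\|\cdot\|$. Let $\operatorname{sd}(\mathbf g)$ be the standard deviation of $\langle\mathbf g,\mathbf u\rangle$ under that epoch's $\pi$. Then
$$\|\mathbf g\|\le\operatorname{sd}(\mathbf g)\le2\|\mathbf g\|,\qquad \|\mathbf g_t(\mathbf y)\|\le\sigma.$$
Linear images of $\pi$ are log-concave, so (F2) applies to them after standardization.

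*Step 1: the prices lie in $Y'$.* A batch starts with $\beta\|\mathbf S\|<\theta$. Thus, for all $\mathbf g$,
$$|\langle\mathbf g,\mathbf y-\boldsymbol\mu\rangle|\le101\theta\|\mathbf g\|\le\|\mathbf g\|/8.\tag{6}$$
By (F2),
$$\max_{\mathbf u\in Y'}\langle\mathbf g,\mathbf u-\boldsymbol\mu\rangle\ge\tfrac12\mathbb E_\pi|\langle\mathbf g,\mathbf u-\boldsymbol\mu\rangle|\ge\|\mathbf g\|/8.$$
Hence no hyperplane strictly separates $\mathbf y$ from $Y'$.

*Step 2: the batch sums are small.* Condition on the history before a batch draws its vectors $\boldsymbol\xi_i$. The partial sums that would result from continuing to play $\mathbf y$ are then fixed. Let $\mathbf G'$ be the first one of norm greater than $\sigma$, if there is one. Its norm is at most $2\sigma$.

Some coordinate of $\mathbf Q^{1/2}\mathbf G'$ has magnitude at least $\sigma/\sqrt{m+1}$. Conditioning on the other coordinates of $\boldsymbol\xi_i$ gives
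$$\Pr(|\langle\mathbf G',\mathbf p_i\rangle|<\nu)\le\nu\sqrt{m+1}/\sigma=n^{-1/4}.$$
The batch therefore continues beyond $\mathbf G'$ with probability at most $n^{-6}$. Except with a further probability $n^{-5}$, every batch has $\|\mathbf G\|\le2\sigma$. We assume this from now on.

*Step 3: each complete epoch reduces a potential.* Define
$$\Psi=\int_{Y'}\exp\Big(\Phi(\mathbf u)-m\sum_au_a\ln u_a\Big)d\mathbf u,$$
where $d\mathbf u$ is the uniform probability measure. Consider an epoch with batches indexed by $b$. Use the final values of $\mathbf S$ and $W$, and put
$$X=\beta\|\mathbf S\|,\qquad \Pi(\mathbf u)=\beta\eta\sum_b|Z_b(\mathbf u)|.$$
Since $2\beta\sigma\le\theta$, we have $X,W\le2\theta$. The identity
$$2\sum_{b'<b}\langle\mathbf G_b,\mathbf Q\mathbf G_{b'}\rangle=\|\mathbf S\|^2-\sum_b\|\mathbf G_b\|^2$$
shows that the epoch adds to $\Phi(\mathbf u)$ exactly
$$\beta\langle\mathbf S,\hat{\mathbf y}-\mathbf u\rangle-\Pi(\mathbf u)-50X^2+50\beta^2\sum_b\|\mathbf G_b\|^2.\tag{7}$$
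The last term is at most $100\beta\sigma W/\eta=W/20$.

For the first term, $2\beta\operatorname{sd}(\mathbf S)\le4X\le1/2$. By (1) and (F2),
$$\tfrac12\ln\mathbb E_\pi e^{2\beta\langle\mathbf S,\hat{\mathbf y}-\mathbf u\rangle}\le\theta X+48X^2.$$

For the second term, (F2) gives $\mathbb E_\pi\Pi\ge W/4$. By (6), $(\mathbb E_\pi Z_b^2)^{1/2}\le3\|\mathbf G_b\|$, so Minkowski's inequality gives $\mathbb E_\pi\Pi^2\le9W^2$. Consequently,
$$\tfrac12\ln\mathbb E_\pi e^{-2\Pi}\le\tfrac12\ln(1-W/2+18W^2)\le-W/5.$$

Apply the Cauchy–Schwarz inequality to the exponential of (7). We obtain
$$\ln\frac{\Psi_{\rm after}}{\Psi_{\rm before}}\le\theta X-2X^2-W/10.$$
The right side is always at most $\theta^2/8$. It is at most $-\theta^2$ if $X\ge\theta$ or $W\ge\theta$.

*Step 4: the regret bound.* At most one epoch is incomplete, and the entropy lies in $[0,\ln(m+1)]$. The final $\Phi$ therefore satisfies
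$$\ln\int_{Y'}e^{\Phi}\,d\mathbf u\le m\ln(m+1)+1-\theta^2M.$$
Fix $\mathbf u\in Y'$. The set $(1-n^{-2})\mathbf u+n^{-2}Y'$ has measure at least $n^{-2m}$. On this set, the Lipschitz bound gives $\Phi\ge\Phi(\mathbf u)-1$. Hence
$$\Phi(\mathbf u)\le5m\Lambda-\theta^2M.$$
Summing over all batches, $\sum_bZ_b=\sum_tz_t$ and $\sum_b|Z_b|\le\sum_t|z_t|$. This proves (2).

*Step 5: the running time.* Every batch except possibly the last has
$$\|\mathbf G\|\ge\frac{\nu}{\sqrt{m+1}}=\frac{\sigma n^{-1/4}}{m+1}.$$
Since $W\le2\theta$, an epoch contains at most $1+4(m+1)n^{1/4}\eta^{-2}$ batches. Starting and finishing a batch costs $O(m^2)$. An evaluation of $\Phi$ costs $O(m)$ per stored batch. By (F4), each of the at most $M+1$ epochs needs $\operatorname{poly}(m,\Lambda)$ evaluations. These costs give the stated bound. ∎

### A.5 Proof of Results in Section 3.3

**Proof of Lemma 4.** Condition on $\mathbf x^{\rm old}$, which is independent of the new ordering. Define
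$$D_j(\mathbf u)=[\langle\mathbf w_j,\mathbf u\rangle]_+-x_j^{\rm old}\langle\mathbf w_j,\mathbf u\rangle=[(1-2x_j^{\rm old})\langle\mathbf w_j,\mathbf u\rangle]_+.$$
There are $I=\lceil\log_2n\rceil\le\Lambda$ stages, and $r_{I+1}=1$. Let $T_i$ be the set of columns remaining at the start of stage $i$, and write $h_i=h_{T_i}$.

Stage $i$ changes each coordinate of $\mathbf L$ by at most $r_i-r_{i+1}$. Thus $a\notin\mathcal A_i$ implies $a\notin\mathcal A_{i+1}$, so $Y_{i+1}\subseteq Y_i$. The entries of (3) indexed by $\mathcal A_i$ lie in $[-1,1]$, as Lemma 3 requires.

*The invariant.* Put $\gamma_i=7\eta(I+1-i)$. These numbers lie in $[0,1]$ because $\eta\le1/(7\Lambda)$. Let $M_i$ count the complete epochs of stage $i$. We prove by induction that
$$\langle\mathbf L_i,\mathbf u\rangle+(1-\gamma_i)r_ih_i(\mathbf u)\ge V_i\qquad(\mathbf u\in Y_i),\tag{8}$$
where, for an absolute constant $C_1$,
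$$V_1=F^*-\gamma_1\Delta,\qquad V_{i+1}=V_i-\frac{C_1\kappa}\eta+\frac{3\theta^2M_i}\beta.$$
For $i=1$, the left side of (8) equals $(1-\gamma_1)F(\mathbf u)+\gamma_1\langle\mathbf L_1,\mathbf u\rangle$, which is at least $V_1$.

Assume (8) for some $i\le I$. Abbreviate $r=r_i$, $r'=r_{i+1}$, $s=r-r'$, $\gamma=\gamma_i$ and $h=h_i$. Note that $s\le r'$, $r\le2r'$ and $\gamma\ge7\eta$. Number the columns of this stage $j_1,\dots,j_s$, and define
$$\psi(\mathbf u)=\frac{\langle\mathbf L_i,\mathbf u\rangle-V_i}{r},\qquad \ell_t(\mathbf u)=\psi(\mathbf u)+(x_{j_t}^{\rm new}-x_{j_t}^{\rm old})\langle\mathbf w_{j_t},\mathbf u\rangle.$$
On $Y_i$ we have
$$\psi\ge-(1-\gamma)h,\qquad \ell_t\le\psi+D_{j_t},\tag{9}$$
and the second relation is an equality at $\mathbf y_t$.

Given the ordering and the state at the start of the stage, the maps (3) are fixed. They satisfy $3z_t(\mathbf u)=\ell_t(\mathbf y_t)-\ell_t(\mathbf u)$. Lemma 3 and the triangle inequality give, for all $\mathbf u\in Y_i$,
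$$\sum_t\big(\ell_t(\mathbf u)+\eta|\ell_t(\mathbf u)|\big)\ge\sum_t\big(\ell_t(\mathbf y_t)-\eta|\ell_t(\mathbf y_t)|\big)-\frac{C\kappa}\eta+\frac{3\theta^2M_i}\beta.\tag{10}$$

*The right side of (10).* Given $T_i$, each later set of remaining columns is a uniform subset of $T_i$ of its size. Apply (4) to all such sets in this stage, including $T_{i+1}$. Each has at least $r'\ge s$ elements.

If $T$ remains before round $t$, the conditional mean of $D_{j_t}(\mathbf y_t)$ is $\bar D_t=h_T(\mathbf y_t)$. Hence
$$\sum_t\bar D_t\ge(1-\eta)\sum_th(\mathbf y_t)-C\kappa/\eta.$$
For $D\in[0,1]$ we have $e^{-\eta D}\le1-\eta(1-\eta)D$. The partial products of
$$\exp\big(\eta(1-\eta)\bar D_t-\eta D_{j_t}(\mathbf y_t)\big)$$
therefore form a supermartingale. By Markov's inequality, except with a further probability $n^{-5}$,
$$\sum_tD_{j_t}(\mathbf y_t)\ge(1-\eta)^2\sum_th(\mathbf y_t)-C\kappa/\eta.$$
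By (9),
$$\ell_t(\mathbf y_t)-\eta|\ell_t(\mathbf y_t)|\ge(1-\eta)D_{j_t}(\mathbf y_t)-(1+\eta)(1-\gamma)h(\mathbf y_t).$$
Since $(1-\eta)^3\ge1-3\eta\ge(1+\eta)(1-\gamma)$, the sum on the right of (10) is at least $-C\kappa/\eta$.

*The left side of (10).* We have $z+\eta|z|=(1-\eta)z+2\eta[z]_+$. Also, (9) gives $\sum_t[\ell_t]_+\le s[\psi]_++rh$. Substituting into (10) and dividing by $1-\eta$, we obtain on $Y_i$
$$\sum_t\ell_t\ge-3\eta\big(s[\psi]_++rh\big)-\frac{C\kappa}\eta+\frac{3\theta^2M_i}\beta.$$
By the definition of $\ell_t$,
$$\langle\mathbf L_{i+1},\cdot\rangle-V_i=r'\psi+\sum_t\ell_t.$$
Moreover, $r'\psi-3\eta s[\psi]_+\ge r'\min\{\psi,0\}\ge-(1-\gamma)r'h$. Using $r\le2r'$, we conclude that
$$\langle\mathbf L_{i+1},\cdot\rangle+(1-\gamma+6\eta)r'h\ge V_i-\frac{C\kappa}\eta+\frac{3\theta^2M_i}\beta.$$
Finally, (4) gives $r'h_{i+1}\ge(1-\eta)r'h-C\kappa/\eta$, and
$$(1-\gamma_{i+1})(1-\eta)\ge1-\gamma+6\eta.$$
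This proves (8) for $i+1$ with a suitable absolute constant $C_1$. Over all stages, the excluded events have total probability at most $C\Lambda n^{-5}$.

*The defect.* Evaluate (8) for $i=I+1$ at a vertex minimizing $\mathbf L_{I+1}$. This vertex belongs to $Y_{I+1}$, and $r_{I+1}h_{I+1}\le1$. Thus $P(\mathbf x^{\rm new})\ge V_{I+1}-1$, which gives
$$\Delta(\mathbf x^{\rm new})+\frac{3\theta^2}\beta\sum_iM_i\le C\Lambda\Big(\eta\Delta+\frac\kappa\eta\Big)=2C\Lambda\sqrt{\kappa\Delta}.\tag{11}$$
This proves the bound on the defect.

*The running time.* The defect is nonnegative, so (11) also gives $\sum_iM_i\le C\sqrt m\,\Lambda\kappa$. Since $\eta^{-2}=\Delta/\kappa$, the work outside individual rounds in Lemma 3 totals $n^{1/4}\Delta\operatorname{poly}(m,\Lambda)$.

Each vector (3) is the sum of a vector fixed throughout the stage, a multiple of $\mathbf 1$, and a vector with at most $\operatorname{nnz}(\mathbf a_j)$ nonzero entries. We accumulate these three parts separately. At the start of a batch, we compute the inner products of the fixed vector and of $\mathbf 1$ with $\mathbf y$ and with each $\mathbf p_i$. A round then takes $O(1+\operatorname{nnz}(\mathbf a_j))$ time. ∎

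**Proof of Theorem 1.** The replacement of $K$ in Algorithm 3 changes $(n/m)^{2^{-K}}$ by a factor of at most $2$. If $\Delta_K>n\bar c/B$, then $\rho(\mathbf 0)\le n\bar c<B\Delta_K$. Otherwise $n\ge C_0$, so we may assume that $n$ exceeds any fixed constant.

For large $C_0$, Lemma 2 bounds the first defect by $\Delta_1=C_0\Lambda^5\sqrt n$. We have
$$\Delta_k\ge\Gamma\ge49\Lambda^2\kappa,\qquad \Delta_{k+1}=\sqrt{\Gamma\Delta_k}=\sqrt{C_0}\,\Lambda\sqrt{\kappa\Delta_k}.$$
By Lemma 4 and induction, the defect after pass $k$ is at most $\Delta_k$. The total failure probability is at most $C\Lambda^2n^{-5}\le n^{-3}$. On success, Lemma 1 gives feasibility and $\rho\le2B\Delta_K$.

Since $\Delta_k\le\Delta_1$, the additional time per pass is at most
$$n^{3/4}\operatorname{poly}(m,\Lambda)=O(n^{7/8}m^{C})=O(n+m^{8C}).$$
This also bounds the memory used by Algorithm 2. The ordering and $\mathbf x$ need $O(n)$ words.

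The final check and the time limit guarantee feasibility and the resource bounds on the failure event as well; we apply the limit to the additional work of each pass. That event contributes at most $2n\bar c\cdot n^{-3}\le B$ to the expected gap. ∎

### A.6 Proof of Results in Section 3.4

**Proof of Theorem 2.** Let $K_0=1+\lfloor\log_2\log_2(2nK)\rfloor$, so that $K_0=O(\log(2nK))$. If $K\le K_0$, the claim follows from Theorem 1 with $N=1$.

Otherwise, put $N=\lfloor K/K_0\rfloor\ge K/(2K_0)$. Form the LP with $N$ copies of each column and right-hand side $N\mathbf b$. It satisfies A1 and A2 with the same constants, and its optimum is $N\cdot\mathrm{OPT}$.

Run Algorithm 3 on this LP with $K_0$ passes. Each original column is read at most $NK_0\le K$ times, and the time is as claimed. Since $(nN/m)^{2^{-K_0}}\le2$, Theorem 1 gives a feasible binary solution with gap at most $CB\sqrt m\log^5(2nK)$, both in expectation and with probability at least $1-n^{-3}$.

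Averaging the copies preserves feasibility and divides the gap by $N$. The bound follows from $1/N\le2K_0/K$. ∎

### A.7 Proof of Results in Section 4

**Proof of Theorem 3.** Choose a power of two $k$ with $m/4<k\le m/2$. Let $\mathbf U$ be a $k\times k$ Hadamard matrix, and put $\mathbf z^*=\frac1{2N}\mathbf 1$. Split the variables as $\mathbf x=(\mathbf z,\mathbf x')$ with $\mathbf z\in[0,1]^k$, and write $s=\langle\mathbf 1,\mathbf x'\rangle$. Consider
$$\max\ s\qquad\text{subject to}\qquad s\mathbf 1\pm\mathbf U\mathbf z\le\tfrac n2\mathbf 1\pm\mathbf U\mathbf z^*.$$
Repeat rows to obtain exactly $m$ constraints. All coefficients have magnitude at most $1$, and all right-hand sides are at least $n/2-k/2\ge n/4$.

Since $n-k\ge n/2$, the choice $\mathbf z=\mathbf z^*$ and $s=n/2$ is feasible. Hence every $\mathbf x$ satisfies
$$\rho(\mathbf x)\ge n/2-s,\qquad v(\mathbf x)\ge s-n/2+\|\mathbf U(\mathbf z-\mathbf z^*)\|_\infty.$$
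If $\mathbf z\in\frac1N\mathbb Z^k$, every entry of $\mathbf z-\mathbf z^*$ has magnitude at least $1/(2N)$. Using $\mathbf U^\top\mathbf U=k\mathbf I$, we obtain
$$\rho(\mathbf x)+v(\mathbf x)\ge\frac{\|\mathbf U(\mathbf z-\mathbf z^*)\|_2}{\sqrt k}=\|\mathbf z-\mathbf z^*\|_2\ge\frac{\sqrt k}{2N}\ge\frac{\sqrt m}{4N}.\qquad∎$$
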